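\documentclass[twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\T}{\mathsf{T}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Kr}{Kr}
\DeclareMathOperator{\diag}{diag}

\title{A fixed-width decoupled form of the structure-preserving\\
doubling algorithm, and its arithmetic complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

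\begin{document}
\maketitle

\begin{abstract}
If the quadratic and constant terms of an algebraic Riccati equation of order $n$ have rank $p$, the $k$-th iterate of the structure-preserving doubling algorithm has a decoupled form, due to Guo, Chu, Liang and Lin, whose Krylov factors have $2^kp$ columns. We give an exact decoupled form whose Krylov factors do not depend on $k$ and have fewer than $2(n+p)$ columns. A doubling step becomes the squaring of two scalar polynomials modulo a fixed one. The form requires only a regular underlying pencil, which is automatic in linear-quadratic control. In exact arithmetic, a randomized algorithm computes it with an expected $\bigO(n)$ matrix-vector products, of the kind used by the earlier form, and $\bigO(pn^2+p^3n\log^3n+kn\log n)$ flops. The cost is thus linear in $k$ instead of exponential. In the worst case $\Omega(n)$ multiplications per step are necessary, and so are $\Omega(n)$ products if $2p\le n\le 2^kp$. The same flop count holds for positive semi-definite terms $G$ and $H$ of any rank, provided that $AG-GA^{\T}$ and $A^{\T}H-HA$ are given in factored form of rank at most $p$, the eigenvalues of an associated matrix have geometric multiplicities at most $p$, and, in discrete time, $A$ is nonsingular. Rounding errors are not analyzed.
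\end{abstract}

\section{Introduction}

The structure-preserving doubling algorithm (SDA) reaches the $2^k$-th term of a Riccati fixed-point iteration in $k$ steps. It goes back to Anderson~\cite{anderson} and is now a standard method for discrete-time, continuous-time and M-matrix algebraic Riccati equations (DAREs, CAREs and MAREs); see \cite{cfl,linxu,poloni}. For an equation of order $n$, each step takes $\bigO(n^3)$ flops in classical arithmetic.

For large equations with low-rank terms, Guo, Chu, Liang and Lin~\cite{gcll} found a decoupled form of the iteration, the dSDA. For a DARE with state matrix $A$, quadratic term $BB^{\T}$ and constant term $C^{\T}C$, it reads
\begin{equation}\label{eq:old}
H_k=\wh V_k\,(I+Y_k^{\T}Y_k)^{-1}\,\wh V_k^{\T},\qquad
\wh V_k=[C^{\T},A^{\T}C^{\T},\dots,(A^{\T})^{2^k-1}C^{\T}],
\end{equation}
where $Y_k$ is assembled from the matrices $CA^jB$. The matrix $A$ enters only through products with vectors, but the width of $\wh V_k$ and the order of the kernel double at each step.

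Later work has kept this factor $2^k$. Truncation~\cite{gcll2} limits the rank, but step $j$ still applies a $2^j$-th matrix power to the retained basis. Guo and Liang~\cite{gl1} identified the block Toeplitz structure of the kernel. For fixed ranks and $t=2^k$, their FFT-based method takes $\bigO(t(\mathrm{nnz}(A)+n+\log^2t))$ flops. In \cite{gl2} they extended the closed form to nonsymmetric equations and varying shifts, again with one block column per fixed-point step. Methods with varying shifts, such as RADI~\cite{radi}, are very effective when the solution has a low numerical rank, which we do not assume.

A cost linear in $k$ and below that of dense arithmetic is known for special coefficients. Bini, Meini and Poloni~\cite{bmp} reduced the SDA to $\bigO(n^2)$ flops per step for the diagonal-plus-rank-one equation of transport theory. Bini, Gemignani and Meini~\cite{bgm} factored polynomials by cyclic reduction on Toeplitz-like matrices. The low displacement rank of Riccati iterates also underlies the Chandrasekhar recursions~\cite{msk}. In another direction, powering modulo the characteristic polynomial \cite{fiduccia,giesbrecht} makes the cost of a $2^k$-th matrix power linear in $k$, but for a general matrix this is combined with a dense reduction to canonical form.

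Here the factor $2^k$ is removed for an arbitrary $A$ that is known only through products with vectors, and nothing is truncated. With $p$ a bound on the ranks, the results are the following.
\begin{enumerate}
\item If the underlying pencil is regular, the iterates have a decoupled form with fixed Krylov factors of fewer than $2(n+p)$ columns, in which only two scalar polynomials are iterated (Theorem~\ref{thm:form}). This covers all the problem classes of \cite{gcll}, under a weaker hypothesis, and the formula remains valid beyond a breakdown of the SDA.
\item The form is computed with an expected $\bigO(n)$ matrix-vector products and $\bigO(pn^2+p^3n\log^3n+kn\log n)$ flops (Theorem~\ref{thm:cost}). For a DARE with $\mathrm{nnz}(A)=\bigO(n)$ and fixed $p$, the total is $\bigO(n^2+kn\log n)$, without fast matrix multiplication. The factor $\wh V_k$ in \eqref{eq:old} alone has at least $2^kn$ entries.
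\item Up to constants, the number of nonscalar multiplications per step is optimal in the worst case. So are the width and the number of products when $2p\le n\le2^kp$. For $2^kp<n$, these last two are already optimal in the dSDA (Theorem~\ref{thm:lower}).
\item For DAREs and CAREs, the low rank of the terms $G$ and $H$ can be replaced by that of $AG-GA^{\T}$ and $A^{\T}H-HA$, under a multiplicity condition and with $A$ nonsingular for DAREs (Theorem~\ref{thm:high}). An instance is a controllable system with symmetric $A$, few inputs and $H=I$, for which \eqref{eq:old} has $2^kn$ columns.
\end{enumerate}

Two further ideas are borrowed. Random block Krylov sequences come from the block Wiedemann method \cite{coppersmith,kv}, and the auxiliary matrices of Section~\ref{sec:high} are those of Van Loan~\cite{vanloan} and Lin~\cite{lin}. All our statements concern exact arithmetic, and we make no claim of numerical stability.

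\subparagraph{Notations}
Matrices are complex unless stated otherwise, $(\cdot)^{\T}$ is the transpose without conjugation, $\oplus$ forms a block diagonal matrix, and $\|\cdot\|$ is the spectral norm. The cyclic shift of order $d$ is $S=S_d=[e_2,\dots,e_d,e_1]$. In a space of even dimension, $\Pi_1=I\oplus0$ and $\Pi_2=0\oplus I$ select the two halves. We write $\Kr_q(M,X)$ for the range of $[X,MX,\dots,M^{q-1}X]$, with $\Kr_0=\{0\}$. A flop is an exact operation in $\bbC$, roots of unity are available, and logarithms in cost bounds are taken to be at least $1$. The algorithms are of Las Vegas type: the output is always correct and the costs are expected values.

\subparagraph{Organization}
Section~\ref{sec:sda} relates the SDA to a boundary value problem. The new form is derived in Section~\ref{sec:form} and its cost is bounded from both sides in Section~\ref{sec:cost}. Section~\ref{sec:high} treats terms of high rank, Section~\ref{sec:ex} contains two examples, and Section~\ref{sec:concl} concludes.

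\section{Structure-preserving doubling algorithm}\label{sec:sda}

\subsection{The iteration and its starting points}

We work with the nonsymmetric SDA for $n\times n$ matrices,
\begin{equation}\label{eq:sda}
\begin{aligned}
E_{k+1}&=E_k(I-G_kH_k)^{-1}E_k, & G_{k+1}&=G_k+E_k(I-G_kH_k)^{-1}G_kF_k,\\
F_{k+1}&=F_k(I-H_kG_k)^{-1}F_k, & H_{k+1}&=H_k+F_k(I-H_kG_k)^{-1}H_kE_k,
\end{aligned}
\end{equation}
and put $\Sigma_k:=\left[\begin{smallmatrix}E_k&G_k\\H_k&F_k\end{smallmatrix}\right]$. The iteration \emph{breaks down} if some $I-G_kH_k$ is singular.

Let $A,G,H\in\bbR^{n\times n}$, with $G$ and $H$ symmetric positive semi-definite. The DARE and the CARE are
\[
X=A^{\T}X(I+GX)^{-1}A+H,\qquad A^{\T}X+XA-XGX+H=0.
\]
Their starting points are, respectively,
\begin{equation}\label{eq:start}
\Sigma_0=\begin{bmatrix}A&-G\\H&A^{\T}\end{bmatrix},\qquad
\Sigma_0=I+2\gamma\begin{bmatrix}A_\gamma&G\\-H&A_\gamma^{\T}\end{bmatrix}^{-1},
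\end{equation}
where $\gamma>0$ and $A_\gamma:=A-\gamma I$ is nonsingular. The iterates usually called $A_k$ and $G_k$ are our $E_k$ and $-G_k$. In both cases $H_k$ and $-G_k$ are positive semi-definite for all $k$, so there is no breakdown \cite{cfl,linxu}.

We say that $\Sigma_0$ has a \emph{low-rank structure} if it is given as
\begin{equation}\label{eq:lowrank}
\Sigma_0=(E\oplus F)+(W\oplus U)\,\Lambda\,(Q\oplus V)^{\T},
\end{equation}
with $E,F\in\bbC^{n\times n}$, $W,U,Q,V\in\bbC^{n\times p}$, $\Lambda\in\bbC^{2p\times2p}$ and $1\le p\le n$. Unequal dimensions are made equal by padding with zeros. If $G=BB^{\T}$ and $H=C^{\T}C$, where $B\in\bbR^{n\times m}$ and $C\in\bbR^{l\times n}$, then \eqref{eq:lowrank} holds with $p=\max\{m,l\}$, $F=E^{\T}$ and
\[
\begin{array}{llll}
\text{DARE:}&E=A,&W=V=B,&U=Q=C^{\T},\\[2pt]
\text{CARE:}&E=I+2\gamma A_\gamma^{-1},&W=V=A_\gamma^{-1}B,&U=Q=A_\gamma^{-\T}C^{\T}.
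\end{array}
\]
The second line follows from the Sherman--Morrison--Woodbury formula (SMWF). The starting points computed in \cite[Sections~3.3 and~3.4]{gcll} for the Bethe--Salpeter eigenvalue problem and for MAREs, including the alternating-directional variant, also have the form \eqref{eq:lowrank}. In every case $E$ and $F$ are the matrices whose powers the dSDA applies.

\subsection{A boundary value problem}

The two lemmas below express the familiar view of the SDA as the powering of a pencil \cite{anderson,poloni}. We prove them in the form needed later. Given $N\ge1$ and the boundary data $x_0,y_N\in\bbC^n$, consider
\begin{equation}\label{eq:bvp}
\begin{bmatrix}x_{j+1}\\y_j\end{bmatrix}=\Sigma_0\begin{bmatrix}x_j\\y_{j+1}\end{bmatrix},\qquad 0\le j<N.
\end{equation}
With $w_j:=[x_j^{\T},y_j^{\T}]^{\T}$, this is $\cM w_j=\cL w_{j+1}$, where
\[
\cM:=\begin{bmatrix}E_0&0\\-H_0&I\end{bmatrix},\qquad
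\cL:=\begin{bmatrix}I&-G_0\\0&F_0\end{bmatrix}.
\]
Call $N$ \emph{admissible} if the square linear system \eqref{eq:bvp} is nonsingular. For such $N$, define $\Sigma^{(N)}$ by
\[
\begin{bmatrix}x_N\\y_0\end{bmatrix}=\Sigma^{(N)}\begin{bmatrix}x_0\\y_N\end{bmatrix}.
\]

\begin{lemma}\label{lm:bvp}
\textup{(a)} The SDA reaches $\Sigma_k$ without breakdown if and only if $1,2,4,\dots,2^k$ are admissible. In that case $\Sigma_k=\Sigma^{(2^k)}$.

\textup{(b)} If some $N>2n$ is admissible, then the pencil is regular, that is, $\det(\cM-z\cL)\not\equiv0$.
\end{lemma}

\begin{proof}
(a) The value $N=1$ is admissible and $\Sigma^{(1)}=\Sigma_0$. Suppose that $N=2^k$ is admissible with $\Sigma^{(N)}=\Sigma_k$. Cutting at the midpoint, the solutions of length $2N$ correspond bijectively to the pairs $(x_N,y_N)$ with
\[
x_N=E_kx_0+G_ky_N,\qquad y_N=H_kx_N+F_ky_{2N}.
\]
So $2N$ is admissible exactly when $I-G_kH_k$ is nonsingular. Solving for the pair and inserting it into $x_{2N}=E_kx_N+G_ky_{2N}$ and $y_0=H_kx_0+F_ky_N$ gives \eqref{eq:sda}.

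(b) By Cramer's rule, a singular pencil has a nonzero polynomial null vector $\sum_{i=0}^hc_iz^i$ with $h<2n$. Thus $\cM c_0=0$, $\cM c_i=\cL c_{i-1}$ and $\cL c_h=0$. For every $N>2n$, the sequence $(w_0,\dots,w_N)=(0,c_h,\dots,c_0,0,\dots,0)$ is then a nonzero solution with zero boundary data.
\end{proof}

The theorems of \cite{gcll} assume that the SDA never breaks down. By Lemma~\ref{lm:bvp} this implies regularity. Example~\ref{ex:break} shows that the converse is false.

\begin{lemma}\label{lm:power}
Let $R\in\bbC^{2n\times2n}$, and let $\alpha,\beta$ be linearly independent polynomials of degree at most one. Suppose that $\cM w=\cL w'$ is equivalent to $\beta(R)w=\alpha(R)w'$. Put
\[
\Delta:=\Pi_1\alpha(R)^N+\Pi_2\beta(R)^N,\qquad
\Gamma:=\Pi_1\beta(R)^N+\Pi_2\alpha(R)^N.
\]
Then $N$ is admissible if and only if $\Delta$ is nonsingular, and in that case $\Sigma^{(N)}=\Gamma\Delta^{-1}$.
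\end{lemma}

\begin{proof}
The polynomials $\pi_j:=\beta^j\alpha^{N-j}$, $0\le j\le N$, form a basis of the polynomials of degree at most $N$. Hence $\sum_jc_j\pi_j=1$ for some scalars $c_j$. For any $u$, the vectors $w_j=\pi_j(R)u$ satisfy $\beta(R)w_j=\alpha(R)w_{j+1}$, and they determine $u=\sum_jc_jw_j$.

Conversely, any solution of this recurrence has $\beta(R)^{i-j}w_j=\alpha(R)^{i-j}w_i$ for $i\ge j$. Therefore $\pi_i(R)w_j=\pi_j(R)w_i$ for all $i,j$, and $u:=\sum_jc_jw_j$ satisfies $\pi_i(R)u=w_i$.

So the solutions are parametrized bijectively by $u$. It remains to note that $\Delta u$ stacks $x_0,y_N$ and that $\Gamma u$ stacks $x_N,y_0$.
\end{proof}

\section{Decoupled form of fixed width}\label{sec:form}

In this section $\Sigma_0$ has the structure \eqref{eq:lowrank}, and
\[
q:=\lceil n/p\rceil,\qquad \nu:=2pq<2(n+p).
\]

\subsection{Closing the Krylov sequences}\label{ssec:krylov}

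A block Krylov space may keep growing for nearly $n$ steps, which would cost about $pn$ products. We show that $p$ extra random columns make it stop after $q$ steps, whatever the Jordan structure of the matrix. The first lemma is a special case of Rosenbrock's structure theorem~\cite{rosenbrock}; compare also \cite{kv}.

\begin{lemma}\label{lm:chain}
Let $\cX$ be an $M$-invariant subspace that is generated, under $M$, by $s$ vectors. Then $\cX$ has a basis $\{M^jx_i:1\le i\le s,\ 0\le j<\kappa_i\}$ in which the lengths $\kappa_i\ge0$ differ by at most one.
\end{lemma}

\begin{proof}
Take generators $x_1,\dots,x_s$, and let $\kappa_i$ be the increase in the dimension of the generated invariant subspace when $x_i$ is adjoined to $x_1,\dots,x_{i-1}$. This gives a basis of the stated shape, with unrestricted lengths.

Suppose, after relabeling, that $\kappa_1\ge\kappa_2+2$. Let $\cX'$ be the span of all basis vectors except $M^{\kappa_1-1}x_1$, and replace $x_2$ by $x_2':=x_2+cM^{\kappa_1-\kappa_2-1}x_1$. For $j<\kappa_2$, the vector $M^jx_2$ changes by a multiple of some $M^ix_1$ with $i\le\kappa_1-2$, so we still have a basis of $\cX'$. Moreover, $M^{\kappa_2}x_2'=M^{\kappa_2}x_2+cM^{\kappa_1-1}x_1$ lies outside $\cX'$ for $c=0$ or for $c=1$. This yields a basis of $\cX$ in which the two lengths are $\kappa_1-1$ and $\kappa_2+1$. Each such exchange decreases $\sum_i\kappa_i^2$, so the process ends.
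\end{proof}

A property will be called \emph{generic} if it holds outside the zero set of a nonzero polynomial of degree at most $2n$. By the Schwartz--Zippel lemma, it then holds with probability at least $3/4$ for independent entries drawn uniformly from $\{1,\dots,8n\}$.

\begin{lemma}\label{lm:close}
Let $M\in\bbC^{n\times n}$ and $X\in\bbC^{n\times p}$.

\textup{(a)} For generic $\Omega\in\bbC^{n\times p}$, the space $\cX:=\Kr_q(M,[X,\Omega])$ is $M$-invariant.

\textup{(b)} Fix such an $\Omega$. For generic $\Theta\in\bbC^{n\times2p}$, the only $x\in\cX$ with $\Theta^{\T}M^jx=0$ for $0\le j<q$ is $x=0$.
\end{lemma}

\begin{proof}
(a) Let $f_1,f_2,\dots$ be the invariant factors of $M$, ordered so that $f_{i+1}$ divides $f_i$ and continued by ones. Put $f:=f_{p+1}$ and $e:=\deg f$, and let $\cY$ be the range of $f(M)$. Since $f(M)$ annihilates all cyclic summands after the first $p$, the space $\cY$ is generated by $p$ vectors, and
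\[
\dim\cY=\sum_{i=1}^p(\deg f_i-e)\le n-pe\le p(q-e).
\]
In particular $e\le q$. The inclusion $\Kr_{q-e}(M,f(M)\Omega)\subseteq\cY$ holds for all $\Omega$. By Lemma~\ref{lm:chain} it is an equality for some $\Omega$, at which a minor of order $\dim\cY$ is nonzero. So equality is generic, and it implies $\cY\subseteq\Kr_q(M,\Omega)$. For each column $x$ of $[X,\Omega]$, division of $t^q$ by $f$ now gives
\[
M^qx\in\cY+\Kr_e(M,x)\subseteq\cX.
\]

(b) The restriction of $M$ to $\cX$ is similar to its dual map. Hence the dual space of $\cX$ is also generated by $2p$ vectors. By Lemma~\ref{lm:chain}, it has a basis of $2p$ chains of lengths at most $q$. Extending their initial functionals to $\bbC^n$ gives one suitable $\Theta$. A minor of order $\dim\cX$ is nonzero there, so the property is generic.
\end{proof}

Take $\Omega$ as in (a). Let $\wh X\in\bbC^{n\times\nu}$ list the chains $x,Mx,\dots,M^{q-1}x$ one after another, as $x$ runs through the $2p$ columns of $[X,\Omega]$. By invariance,
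\begin{equation}\label{eq:close}
M\wh X=\wh XJ_X,\qquad X=\wh XL_X,
\end{equation}
where $L_X$ consists of columns of $I_\nu$, and $J_X$ agrees with $S_\nu$ except in the $2p$ columns at the ends of the chains. The columns of $\wh X$ are linearly dependent, and any such $J_X$ will do. If their order is reversed, \eqref{eq:close} holds with $J_X$ equal to $S_\nu^{\T}$ except in $2p$ columns.

We apply this construction to $(M,X)=(E,W)$ and $(F^{\T},V)$ in the natural order, and to $(E^{\T},Q)$ and $(F,U)$ in the reversed order. This defines $\wh W$, $\wh V$, $\wh Q$ and $\wh U$.

\subsection{The reduced problem}\label{ssec:reduced}

Put
\begin{align*}
\wt E&:=J_W\oplus J_Q^{\T},&\wt W&:=\begin{bmatrix}L_W\\0\end{bmatrix},&\wt Q&:=\begin{bmatrix}\wh W^{\T}Q\\L_Q\end{bmatrix},\\
\wt F&:=J_U\oplus J_V^{\T},&\wt U&:=\begin{bmatrix}L_U\\0\end{bmatrix},&\wt V&:=\begin{bmatrix}\wh U^{\T}V\\L_V\end{bmatrix}.
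\end{align*}
Define $\wt\Sigma_0$, of order $4\nu$, by \eqref{eq:lowrank} with these matrices and the same $\Lambda$. A tilde marks every object belonging to this \emph{reduced problem}. Its order exceeds that of $\Sigma_0$; the gain is that $\wt E$ and $\wt F$ are shifts up to terms of rank $\bigO(p)$. Let $P_1\in\bbC^{4\nu\times2\nu}$ consist of the first and third block columns of $I_{4\nu}$, each of width $\nu$, and $P_2$ of the second and fourth.

\begin{lemma}\label{lm:reduce}
The pencil $\wt\cM-z\wt\cL$ is regular if and only if $\cM-z\cL$ is. The two problems have the same admissible $N$, and for these
\[
\Sigma^{(N)}=(E^N\oplus F^N)+(\wh W\oplus\wh U)\,P_1^{\T}\wt\Sigma^{(N)}P_2\,(\wh Q\oplus\wh V)^{\T}.
\]
\end{lemma}

\begin{proof}
Given $x_0$ and $y_N$, take the reduced boundary data
\[
\wt x_0:=\begin{bmatrix}0\\\wh Q^{\T}x_0\end{bmatrix},\qquad
\wt y_N:=\begin{bmatrix}0\\\wh V^{\T}y_N\end{bmatrix}.
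\]
Since \eqref{eq:close} gives $M^jX=\wh XJ_X^jL_X$, we have for all $j\ge0$
\begin{equation}\label{eq:markov}
\begin{aligned}
\wt Q^{\T}\wt E^j\wt W&=Q^{\T}E^jW,&\qquad \wt Q^{\T}\wt E^j\wt x_0&=Q^{\T}E^jx_0,\\
\wt V^{\T}\wt F^j\wt U&=V^{\T}F^jU,& \wt V^{\T}\wt F^j\wt y_N&=V^{\T}F^jy_N.
\end{aligned}
\end{equation}

For $z\ne0$,
\[
\cM-z\cL=((-I)\oplus I)\,\bigl((zI\oplus z^{-1}I)-\Sigma_0\bigr)\,(I\oplus zI).
\]
By \eqref{eq:lowrank}, the pencil is therefore regular exactly when
\[
\det\Bigl(I-\Lambda\bigl(Q^{\T}(zI-E)^{-1}W\oplus V^{\T}(z^{-1}I-F)^{-1}U\bigr)\Bigr)\not\equiv0.
\]
By \eqref{eq:markov}, this rational function is the same for the two problems.

Next, rewrite \eqref{eq:bvp} as
\[
x_{j+1}=Ex_j+Wu_j,\qquad y_j=Fy_{j+1}+Uv_j,\qquad
\begin{bmatrix}u_j\\v_j\end{bmatrix}=\Lambda\begin{bmatrix}Q^{\T}x_j\\V^{\T}y_{j+1}\end{bmatrix}.
\]
Eliminating the states puts its solutions in bijection with those of
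\begin{equation}\label{eq:uv}
\begin{bmatrix}u_j\\v_j\end{bmatrix}=\Lambda
\begin{bmatrix}Q^{\T}E^jx_0+\sum_{i<j}Q^{\T}E^{j-1-i}Wu_i\\[3pt]
V^{\T}F^{N-1-j}y_N+\sum_{i>j}V^{\T}F^{i-j-1}Uv_i\end{bmatrix},\qquad 0\le j<N.
\end{equation}
By \eqref{eq:markov}, the reduced problem leads to the same system \eqref{eq:uv}. Taking zero data shows that the admissible $N$ coincide.

For admissible $N$, both problems thus have the same $u_j$ and $v_j$. The first blocks of $\wt x_N$ and $\wt y_0$ are
\[
\xi=\sum_{i<N}J_W^{N-1-i}L_Wu_i,\qquad \eta=\sum_{i<N}J_U^iL_Uv_i.
\]
Hence $x_N=E^Nx_0+\wh W\xi$ and $y_0=F^Ny_N+\wh U\eta$, which is the asserted identity.
\end{proof}

\subsection{Decoupled recursions}

Assume that $\cM-z\cL$ is regular. By Lemma~\ref{lm:reduce} there is a $\zeta$ with $\zeta^{4\nu}\ne1$ for which $\wt\cM-\zeta\wt\cL$ is nonsingular. Put
\begin{equation}\label{eq:R}
R:=(\wt\cM-\zeta\wt\cL)^{-1}\wt\cL,\qquad \chi(t):=\det(tI-R).
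\end{equation}
None of the objects built so far depends on $k$. We arrive at the main formula.

\begin{theorem}[Fixed-width decoupled form]\label{thm:form}
Let $\Sigma_0$ have the structure \eqref{eq:lowrank}, and let $\cM-z\cL$ be regular. Define scalar polynomials by $a_0:=t$, $b_0:=1+\zeta t$ and
\begin{equation}\label{eq:scalar}
a_{k+1}:=a_k^2\bmod\chi,\qquad b_{k+1}:=b_k^2\bmod\chi,
\end{equation}
and put
\[
\Delta_k:=\Pi_1a_k(R)+\Pi_2b_k(R),\qquad \Gamma_k:=\Pi_1b_k(R)+\Pi_2a_k(R).
\]
For each $k\ge0$, the number $2^k$ is admissible if and only if $\Delta_k$ is nonsingular. In that case, with the kernel $\cK_k:=P_1^{\T}\Gamma_k\Delta_k^{-1}P_2$,
\begin{equation}\label{eq:main}
\Sigma^{(2^k)}=\bigl(E^{2^k}\oplus F^{2^k}\bigr)+(\wh W\oplus\wh U)\,\cK_k\,(\wh Q\oplus\wh V)^{\T}.
\end{equation}
The SDA reaches step $k$ if and only if $\Delta_0,\dots,\Delta_k$ are nonsingular. Its iterates are then
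\begin{align*}
E_k&=E^{2^k}+\wh W\cK_k^{11}\wh Q^{\T},& G_k&=\wh W\cK_k^{12}\wh V^{\T},\\
H_k&=\wh U\cK_k^{21}\wh Q^{\T},& F_k&=F^{2^k}+\wh U\cK_k^{22}\wh V^{\T},
\end{align*}
where $\cK_k^{ij}$ are the $\nu\times\nu$ blocks of $\cK_k$.
\end{theorem}

\begin{proof}
We have $(\wt\cM-\zeta\wt\cL)^{-1}\wt\cM=I+\zeta R$. So Lemma~\ref{lm:power} applies to the reduced problem with $\alpha=a_0$ and $\beta=b_0$. By the Cayley--Hamilton theorem, $a_k(R)=\alpha(R)^{2^k}$ and $b_k(R)=\beta(R)^{2^k}$. Thus $2^k$ is admissible for the reduced problem exactly when $\Delta_k$ is nonsingular, and then $\wt\Sigma^{(2^k)}=\Gamma_k\Delta_k^{-1}$. Lemma~\ref{lm:reduce} transfers this to the original problem, and Lemma~\ref{lm:bvp}(a) gives the statement about the SDA.
\end{proof}

\begin{remark}
Solving \eqref{eq:uv} directly, for a DARE with $y_N=0$, gives \eqref{eq:old} in the Toeplitz version of \cite{gl1}. Theorem~\ref{thm:form} replaces this system, of order $2^{k+1}p$, by one of order $4\nu<16n$. No matrix is updated or inverted in \eqref{eq:scalar}, and the kernel is evaluated only at a step whose iterate is wanted. We have assumed nothing about the spectra, the invertibility or the Jordan structures of $E$ and $F$.
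\end{remark}

\section{Computational cost}\label{sec:cost}

\subsection{Structured arithmetic}

A \emph{generator of length $r\ge1$} for $M\in\bbC^{d\times d}$ consists of its first row, its first column, and a factorization $SM-MS=XY^{\T}$ with $X,Y\in\bbC^{d\times r}$. For the nilpotent shift $Z=(I-e_1e_1^{\T})S$,
\[
ZMZ^{\T}=(I-e_1e_1^{\T})(M+XY^{\T}S^{\T})(I-e_1e_1^{\T}).
\]
So a generator yields a factorization of $M-ZMZ^{\T}$ with $r+2$ columns, which is the usual representation of a Toeplitz-like matrix. We use the following known facts.
\begin{enumerate}
\item[(F1)] Polynomials of degree $\bigO(d)$ are multiplied, or divided with remainder, in $\bigO(d\log d)$ flops. Evaluation at $\bigO(d)$ points, interpolation, and the summation of $d$ fractions $c_i/(t-\rho_i)$ take $\bigO(d\log^2d)$ flops \cite[Chapters~8--10]{gg}.
\item[(F2)] Given a generator of length $r$, a product of $M$ or $M^{\T}$ with a vector takes $\bigO(rd\log d)$ flops \cite{pan}.
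\item[(F3)] Given such a generator, one can compute the rank of $M$, and solve a possibly singular system with $M$ or $M^{\T}$ or find it inconsistent, in an expected $\bigO(r^2d\log^3d)$ flops \cite{kaltofen}, \cite[Chapter~5]{pan}.
\end{enumerate}
The map $\nabla M:=SM-MS$ is linear and satisfies
\[
\nabla(M_1M_2)=(\nabla M_1)M_2+M_1(\nabla M_2),\qquad \nabla(M^{-1})=-M^{-1}(\nabla M)M^{-1}.
\]
With (F2) and (F3), this gives one more fact.
\begin{enumerate}
\item[(F4)] From generators of length $r$, a generator of length $\bigO(r)$ for a sum, a product or an inverse is obtained in $\bigO(r^3d\log^3d)$ flops.
\end{enumerate}
Finally, if $M$ is an $s\times s$ array of Toeplitz blocks, then $\nabla M$ vanishes outside $s$ rows and $s$ columns, so a generator of length $2s$ can be read off. This applies to $\Pi_1$ and $\Pi_2$.

The polynomials $a_k$ and $b_k$ may have degree of order $n$, so Horner's rule would need that many structured products. The next lemma avoids them.

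\begin{lemma}\label{lm:poly}
Let $\phi(z)=z$, or $\phi(z)=(z-\zeta)^{-1}$ with $\zeta^d\ne1$. Let $M=\phi(S_d)+XY^{\T}$ with given $X,Y\in\bbC^{d\times r}$, and let $a$ be a polynomial of degree less than $d$. Then $\det(tI-M)$ and a generator of length $\bigO(r)$ for $a(M)$ can be computed in $\bigO(r^3d\log^2d)$ flops.
\end{lemma}

\begin{proof}
Replace $X$ by $[X,e_1,0]$ and $Y$ by $[Y,0,e_1]$, which does not change $M$. The Fourier matrix $\cF$ gives $\cF\phi(S)\cF^{-1}=\diag(\rho_1,\dots,\rho_d)$. Let $x_i^{\T}$ be the rows of $\cF X$ and $y_i$ the columns of $Y^{\T}\cF^{-1}$, and put
\[
\pi(t):=\prod_{i=1}^d(t-\rho_i),\qquad
\Xi(t):=I-Y^{\T}(tI-\phi(S))^{-1}X=I-\sum_{i=1}^d\frac{y_ix_i^{\T}}{t-\rho_i}.
\]
By (F1), $\pi$ and the polynomial matrix $\pi\Xi$ cost $\bigO(r^2d\log^2d)$ flops. Since $\det(tI-M)=\pi(t)\det\Xi(t)$, the characteristic polynomial follows from evaluation at $d+1$ points other than the $\rho_i$, from $d+1$ determinants of order $r+2$, and from one interpolation.

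The matrix $a(M)X$ is the coefficient of $t^{-1}$ in the expansion at infinity of
\[
a(t)(tI-M)^{-1}X=(tI-\phi(S))^{-1}X\,a(t)\,\Xi(t)^{-1}.
\]
Let $\Upsilon(t)$ be the polynomial part of $a(t)\Xi(t)^{-1}$. The remaining part contributes only terms of order $t^{-2}$ and lower. Consequently, the $i$-th row of $\cF a(M)X$ is $x_i^{\T}\Upsilon(\rho_i)$. To get $\Upsilon$ we need $d$ terms of $\Xi^{-1}$ as a power series in $t^{-1}$, which Newton's iteration gives in $\bigO(r^3d\log d)$ flops. Its evaluation at all $\rho_i$ takes $\bigO(r^2d\log^2d)$ flops. This yields $a(M)X$, and the transposed computation yields $Y^{\T}a(M)$.

These two matrices contain the first column and the first row of $\Phi:=a(M)$. As $\Phi$ commutes with $M$,
\[
\phi(S)\Phi-\Phi\phi(S)=(\Phi X)Y^{\T}-X(Y^{\T}\Phi).
\]
For $\phi(z)=z$ this factors $\nabla\Phi$. In the other case, multiplication by $S-\zeta I$ on both sides turns the left-hand side into $-\nabla\Phi$.
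\end{proof}

\subsection{Cost of the fixed-width form}

\begin{theorem}[Cost for low-rank structures]\label{thm:cost}
Under the assumptions of Theorem~\ref{thm:form}, there is a Las Vegas algorithm that decides whether $2^k$ is admissible and, if so, returns $\wh W,\wh U,\wh Q,\wh V$ and a generator of length $\bigO(p)$ for $\Gamma_k\Delta_k^{-1}$. It uses an expected $\bigO(n)$ products of vectors with $E$, $F$, $E^{\T}$ and $F^{\T}$, and an expected
\begin{equation}\label{eq:cost}
\bigO\bigl(pn^2+p^3n\log^3n+kn\log n\bigr)
\end{equation}
further flops. Afterwards, a product of $H_k$ or $G_k$ with a vector takes $\bigO(n^2+pn\log n)$ flops.
\end{theorem}

\begin{proof}
\emph{Step 1: the Krylov factors.} For each of the four pairs $(M,X)$, draw $\Omega$ and $\Theta$ at random. Compute $M^j[X,\Omega]$ and $\Theta^{\T}M^j[X,\Omega]$ for $0\le j<2q$. This takes fewer than $2\nu$ products and $\bigO(qp^2n)=\bigO(pn^2)$ flops.

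Let $\wh\Theta\in\bbC^{n\times\nu}$ list, in reversed order, the chains of length $q$ that $M^{\T}$ generates from the columns of $\Theta$. For each of the $2p$ columns $x$ of $[X,\Omega]$, solve
\[
(\wh\Theta^{\T}\wh X)\,c=\wh\Theta^{\T}M^qx.
\]
All entries of this system have just been computed, and its matrix is a $2p\times2p$ array of Toeplitz blocks. By (F3), the $2p$ systems take $\bigO(p^3n\log^3n)$ flops.

With probability at least $1/2$, both conclusions of Lemma~\ref{lm:close} hold. Then each system is consistent by (a), and by (b) every solution satisfies $\wh Xc=M^qx$. These vectors $c$ are the exceptional columns of $J_X$. We test the equations $\wh Xc=M^qx$ in $\bigO(pn^2)$ flops, and start again if a system is inconsistent or a test fails.

\emph{Step 2: the matrix $R$.} Forming $\wt Q$ and $\wt V$ takes $\bigO(pn^2)$ flops. Write $\simeq$ for equality up to a known product of two factors with $\bigO(p)$ columns. The column orders chosen in Section~\ref{ssec:krylov} give
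\[
\wt E\simeq S_\nu\oplus S_\nu\simeq S_{2\nu},\qquad
\wt F\simeq S_\nu^{\T}\oplus S_\nu^{\T}\simeq S_{2\nu}^{\T}.
\]
Since $\wt\Sigma_0\simeq\wt E\oplus\wt F$, it follows that
\[
(I\oplus S_{2\nu})\wt\cM\simeq S_{2\nu}\oplus S_{2\nu}\simeq S_{4\nu},\qquad
(I\oplus S_{2\nu})\wt\cL\simeq I.
\]
The common left factor cancels in \eqref{eq:R}. The SMWF therefore gives
\[
R\simeq(S_{4\nu}-\zeta I)^{-1}
\]
in $\bigO(p^2n+pn\log n)$ flops. At most $8\nu$ values of $\zeta$ are excluded. We draw $\zeta$ from $\{1,\dots,16\nu\}$ and test it, using the small matrix in the SMWF to detect singularity. Lemma~\ref{lm:poly} then gives $\chi$.

\emph{Step 3: doubling.} By (F1), each step of \eqref{eq:scalar} takes $\bigO(n\log n)$ flops.

\emph{Step 4: the kernel.} Lemma~\ref{lm:poly} gives generators for $a_k(R)$ and $b_k(R)$, and (F4) gives generators for $\Delta_k$ and $\Gamma_k$. We decide the nonsingularity of $\Delta_k$ by (F3) and obtain $\Gamma_k\Delta_k^{-1}$ by (F4). This step takes $\bigO(p^3n\log^3n)$ flops.

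The last assertion follows from Theorem~\ref{thm:form} and (F2).
\end{proof}

\begin{remark}\label{rk:cost}
As in the dSDA, the result is delivered in factored form. The bound does not include writing out the $n^2$ entries of $H_k$, or evaluating the powers $E^{2^k}$ and $F^{2^k}$, which $H_k$ and $G_k$ do not involve. Binary powering in \eqref{eq:scalar} gives $\Sigma^{(N)}$ for any admissible $N$, with $\log N$ in place of $k$. Once the reciprocal series of $\chi$ is stored, a doubling step consists of six polynomial products. It then uses only $\bigO(n)$ nonscalar multiplications, meaning those in which neither factor is a constant.
\end{remark}

\subsection{Lower bounds}

We consider algorithms that perform arithmetic operations, branch on tests, use finitely many constants for each problem size, may draw random integers, and always return a correct answer. An \emph{oracle call} is any query about $A$ that returns one vector of length $n$. Products with $A$ or $A^{\T}$ and solves with arbitrary shifts are examples.

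\begin{theorem}[Worst-case lower bounds for DAREs]\label{thm:lower}
Consider DAREs with $G=BB^{\T}$, $H=C^{\T}C$ and $C\in\bbR^{l\times n}$, where $1\le l\le n$. Let $k\ge1$ and $\rho:=\min\{2^kl,n\}$.
\begin{enumerate}
\item[\textup{(a)}] For some input, $\|H_k\|=1$ and every matrix at distance less than $1$ from $H_k$ has rank at least $\rho$.
\item[\textup{(b)}] Suppose that an algorithm accesses $A$ only by oracle calls, and returns data from which $H_k$ can be recovered by arithmetic operations. Then it makes at least $(\rho-l)/2$ calls on some input.
\item[\textup{(c)}] An algorithm that computes $H_ke_1$ for $l=1$ and explicitly given diagonal $A$ makes at least $(n-1)(k-1)$ nonscalar multiplications or divisions on some input.
\end{enumerate}
\end{theorem}

\begin{proof}
We take $B=0$, so that $H_k=\sum_{j<2^k}(CA^j)^{\T}(CA^j)$. Let $\Bbbk$ be the countable field generated by the constants of the algorithm.

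For (a) and (b), let $C=[I_l,0]$, and let $Z_l$ have ones on its $l$-th superdiagonal and zeros elsewhere. Put $A=P^{-1}Z_lP$, where $P$ is nonsingular and its first $l$ rows are $C$. Then $CA^j=[I_l,0]Z_l^jP$, and hence
\[
H_k=C^{\T}C+P'^{\T}P',
\]
where $P'$ consists of rows $l+1,\dots,\rho$ of $P$. For $P=I$ this is an orthogonal projector of rank $\rho$, which proves (a).

Now let the free entries of $P$ be real and algebraically independent over $\Bbbk$, and put $h:=\rho-l$. The entries of $P'^{\T}P'$ generate a field whose transcendence degree over $\Bbbk$ is the dimension of the variety of symmetric matrices of rank at most $h$, namely
\[
hn-h(h-1)/2\ge hn/2.
\]
After $s$ calls, all computed numbers lie in a field generated over $\Bbbk$ by $sn$ elements. So $sn\ge hn/2$, which proves (b).

For (c), let $C=[1,\dots,1]$ and $A=\diag(1,\lambda_2,\dots,\lambda_n)$, with real $\lambda_i$ algebraically independent over $\Bbbk$. A run of the algorithm is then a straight-line program for the polynomials
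\[
e_i^{\T}H_ke_1=1+\lambda_i+\dots+\lambda_i^{2^k-1},\qquad 2\le i\le n.
\]
By Strassen's degree bound \cite{strassen}, \cite[Chapter~8]{bcs}, if polynomials computed with $\mu$ nonscalar operations have finitely many common complex zeros, then they have at most $2^\mu$. Ours have $(2^k-1)^{n-1}\ge2^{(k-1)(n-1)}$ common zeros.
\end{proof}

Let $m\le l=p\le n/2$. The dSDA uses $\bigO(2^kp)$ columns and products, and Theorem~\ref{thm:cost} uses $\bigO(n)$. For each $k\ge1$, the better of the two attains (a) and (b) up to a constant. By Remark~\ref{rk:cost}, the recursion \eqref{eq:scalar} attains the count per step in (c) up to a constant.

\section{DAREs and CAREs with high-rank terms}\label{sec:high}

We now drop \eqref{eq:lowrank} and let the positive semi-definite matrices $G$ and $H$ have any rank. The letters $R$ and $\chi$ are redefined in this section.

For a DARE with nonsingular $A$, put
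\[
R:=\cL^{-1}\cM=\begin{bmatrix}A+GA^{-\T}H&-GA^{-\T}\\-A^{-\T}H&A^{-\T}\end{bmatrix},\qquad T:=R+R^{-1}.
\]
Lemma~\ref{lm:power} applies with $(\alpha,\beta)=(1,t)$. Since
\[
R^{-1}=\begin{bmatrix}A^{-1}&A^{-1}G\\HA^{-1}&A^{\T}+HA^{-1}G\end{bmatrix},
\]
the off-diagonal blocks of $T$ are
\[
T_{12}=A^{-1}(GA^{\T}-AG)A^{-\T},\qquad T_{21}=A^{-\T}(A^{\T}H-HA)A^{-1}.
\]

For a CARE, put
\[
R:=\begin{bmatrix}A&-G\\-H&-A^{\T}\end{bmatrix},\qquad T:=R^2.
\]
By \eqref{eq:start}, the recurrence \eqref{eq:bvp} reads
\[
\begin{bmatrix}A_\gamma&G\\-H&A_\gamma^{\T}\end{bmatrix}
\begin{bmatrix}x_{j+1}-x_j\\y_j-y_{j+1}\end{bmatrix}
=2\gamma\begin{bmatrix}x_j\\y_{j+1}\end{bmatrix},
\]
which rearranges to $(R+\gamma I)w_j=(R-\gamma I)w_{j+1}$. So Lemma~\ref{lm:power} applies with $(\alpha,\beta)=(t-\gamma,t+\gamma)$. Here $T_{12}=GA^{\T}-AG$ and $T_{21}=A^{\T}H-HA$.

In both cases
\begin{equation}\label{eq:comm}
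TR=RT,\qquad T\Pi_1-\Pi_1T=\begin{bmatrix}0&-T_{12}\\T_{21}&0\end{bmatrix},\qquad R^2=\sigma(T)R+\tau(T),
\end{equation}
with $(\sigma,\tau)=(t,-1)$ for the DARE and $(\sigma,\tau)=(0,t)$ for the CARE. Let $\chi(t):=\det(tI-T)$. For constants $c_0$ and $s_0$, the last identity in \eqref{eq:comm} and the Cayley--Hamilton theorem give
\[
(c_0I+s_0R)^{2^k}=c_k(T)+s_k(T)R,
\]
where
\begin{equation}\label{eq:cs}
c_{k+1}:=(c_k^2+\tau s_k^2)\bmod\chi,\qquad
s_{k+1}:=(2c_ks_k+\sigma s_k^2)\bmod\chi.
\end{equation}
Thus the iteration is scalar again. The first two identities in \eqref{eq:comm} will make the kernel Toeplitz-like in a Krylov basis of $T$.

\begin{theorem}[Decoupled form for high-rank terms]\label{thm:high}
Consider a CARE, or a DARE with nonsingular $A$, and let $1\le p\le n$. Suppose that $AG-GA^{\T}$ and $A^{\T}H-HA$ are each given in the form $XY^{\T}$ with $X,Y\in\bbC^{n\times p}$, and that every eigenvalue of $T$ has geometric multiplicity at most $p$. Then there are nonsingular block Krylov matrices $\wh X,\wh Y\in\bbC^{2n\times2n}$ of $T$ and $T^{\T}$ such that, for all $k\ge0$,
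\[
\Sigma_k=\wh X\,\cK_k\,\wh Y^{\T},
\]
where $\cK_k$ has a generator of length $\bigO(p)$. A Las Vegas algorithm computes $\wh X$, $\wh Y$ and this generator with the expected flop count \eqref{eq:cost} and an expected $\bigO(n)$ products of vectors with $A$, $A^{\T}$, $G$, $H$ and, for the DARE, $A^{-1}$ and $A^{-\T}$.
\end{theorem}

\begin{proof}
By the multiplicity bound, $T$ and $T^{\T}$ have at most $p$ nonconstant invariant factors. So $\bbC^{2n}$ is generated by $p$ vectors under either matrix. Fix lengths $\kappa_1,\dots,\kappa_p$ that sum to $2n$ and differ by at most one; they are unique up to order. By Lemma~\ref{lm:chain}, chains of these lengths form a basis for some starting vectors, and hence for generic ones.

Let $\wh X$ list such chains for $T$, and let $\wh Y$ list such chains for $T^{\T}$ in reversed order, both from random starting vectors. Then $D:=\wh Y^{\T}\wh X$ is a $p\times p$ array of Toeplitz blocks. The two bases and the $\bigO(pn)$ distinct entries of $D$ take $\bigO(n)$ products and $\bigO(pn^2)$ flops. We test by (F3) that $D$ is nonsingular, and draw again otherwise. Since $\wh X^{-1}=D^{-1}\wh Y^{\T}$, each of $\wh X$, $\wh X^{-1}$ and their transposes is applied to a vector in $\bigO(n^2+p^2n\log^3n)$ flops.

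Write $M':=\wh X^{-1}M\wh X$ for any $M$. The matrix $T'$ agrees with $S_{2n}$ except in the $p$ columns at the ends of the chains, which are found by $p$ such applications. For $M=R$ and $M=\Pi_1$,
\[
\nabla M'=\wh X^{-1}(TM-MT)\wh X-(T'-S)M'+M'(T'-S).
\]
By \eqref{eq:comm} and the hypothesis, $TM-MT$ has a known factorization with at most $2p$ columns. Hence $\bigO(p)$ further applications give generators of length $\bigO(p)$ for $R'$, $\Pi_1'$ and $\Pi_2'=I-\Pi_1'$. The cost so far is $\bigO(pn^2+p^3n\log^3n)$ flops.

Lemma~\ref{lm:poly}, applied to $T'$, gives $\chi$. Run \eqref{eq:cs} twice, starting from the coefficients of $\alpha$ and from those of $\beta$. This takes $\bigO(kn\log n)$ flops. Lemma~\ref{lm:poly} and (F4) then give generators for the two matrices $c_k(T')+s_k(T')R'$, which are $\alpha(R')^{2^k}$ and $\beta(R')^{2^k}$.

Let $\Delta$ and $\Gamma$ be as in Lemma~\ref{lm:power} with $N=2^k$. By (F4) we have generators for $\Delta'$ and $\Gamma'$. The SDA does not break down for DAREs and CAREs, so Lemmas~\ref{lm:bvp} and~\ref{lm:power} show that $\Delta$ is nonsingular and
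\[
\Sigma_k=\Gamma\Delta^{-1}=\wh X\,\bigl(\Gamma'(\Delta')^{-1}D^{-1}\bigr)\,\wh Y^{\T}.
\]
The matrix in parentheses is $\cK_k$. It results from a bounded number of uses of (F4), so its generator has length $\bigO(p)$ and is computed within \eqref{eq:cost}.
\end{proof}

\begin{remark}
The multiplicities are at most $6m$ whenever $G=BB^{\T}$ with $B\in\bbR^{n\times m}$ and $(A,B)$ is controllable. Indeed, the eigenvalues of $A$ then have geometric multiplicities at most $m$. The matrix $R$ differs by rank at most $m$ from a block triangular matrix whose diagonal blocks are $A$ and either $A^{-\T}$ or $-A^{\T}$. So each $R-\lambda I$ has nullity at most $3m$, and each $T-\mu I$ is a product of two such matrices, up to a nonsingular factor.

If in addition $A$ is symmetric and $H=h(A)+C^{\T}C$ for a polynomial $h$, then $AG-GA^{\T}$ and $A^{\T}H-HA$ have explicit factorizations with $2m$ and $2l$ columns. The rank and multiplicity conditions therefore hold with $p=\max\{6m,2l\}$. This includes the weight $H=I$. For high-rank terms, Yu and Dong~\cite{yd} developed a doubling method with truncation under assumptions of banded structure, which Theorem~\ref{thm:high} does not use.
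\end{remark}

\section{Examples}\label{sec:ex}

Both examples can be checked by hand. The first shows that convergence may require $2^k\gg n$ while the solution has no low-rank approximation.

\begin{example}
Consider the DARE with $A=S_n$, $B=\varepsilon e_1$ and $C=e_n^{\T}$, where $0<\varepsilon\le1$. It describes a lossless system with a weak actuator. Substitution shows that this equation and its dual have the solutions
\[
X_*=\xi I,\qquad Y_*=\varepsilon^2\xi I,\qquad \xi=\tfrac12+\sqrt{\tfrac14+\varepsilon^{-2}}.
\]
No singular matrix approximates $X_*$ with relative error below $1$. By \eqref{eq:old}, the trace of $H_k$ is at most $2^k$. So a relative error of $1/2$ already requires $2^k\ge n/(2\varepsilon)$.

The closed-loop matrix $A_c:=(I+GX_*)^{-1}A$ has $\|A_c\|\le1$ and $A_c^n=(1+\varepsilon^2\xi)^{-1}I$. Also $\varepsilon^2\xi>\varepsilon$ and $\varepsilon^2\xi^2\le3$. The estimate
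\[
0\le X_*-H_k\le(A_c^{\T})^{2^k}(X_*+X_*Y_*X_*)A_c^{2^k}
\]
of \cite{linxu} therefore bounds the relative error by $4(1+\varepsilon)^{-2\lfloor2^k/n\rfloor}$.

Take $\varepsilon=n^{-3}$ and a fixed tolerance below $1/2$. Then $k=\bigO(\log n)$ steps suffice. The form \eqref{eq:old} needs at least $n^4/2$ Krylov vectors. Theorems~\ref{thm:form} and~\ref{thm:cost} use $2n$ vectors in each factor and $\bigO(n^2)$ flops in total.
\end{example}

\begin{example}\label{ex:break}
Let $n=1$, $E_0=F_0=3$ and $G_0=H_0=1$. The SDA breaks down at once, because $1-G_0H_0=0$. The pencil is regular, and
\[
\cL^{-1}\cM=\frac13\begin{bmatrix}8&1\\-1&1\end{bmatrix}
\]
has the characteristic polynomial $t^2-3t+1$. At this size no reduction is needed, and we apply Lemma~\ref{lm:power} with $(\alpha,\beta)=(1,t)$. Repeated squaring of $t$ modulo this polynomial gives $3t-1$, $21t-8$ and $987t-377$. Hence $\det\Delta=0,\,-1,\,-48$ for $N=2,4,8$. The values $N=4$ and $N=8$ are admissible, and the $(2,1)$ entries of $\Sigma^{(N)}$ are $-7$ and $-329/48=-6.85416\ldots$. They approximate the solution $-(7+3\sqrt5)/2=-6.85410\ldots$ of $X=H_0+F_0X(1-G_0X)^{-1}E_0$.
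\end{example}

\section{Conclusions}\label{sec:concl}

For low-rank structures with a regular pencil, the SDA has an exact decoupled form with fixed Krylov factors, a Toeplitz-like kernel of fixed order, and scalar recursions. A doubling step takes $\bigO(n\log n)$ flops, which is within a logarithmic factor of the worst-case lower bound. Under the assumptions of Theorem~\ref{thm:high}, the same cost is attained for terms of high rank. Monomial Krylov bases and polynomial coefficients can be very ill-conditioned, and we leave open whether these bounds can be approached by an algorithm that is stable in floating-point arithmetic.

{\small
\begin{thebibliography}{99}

\bibitem{anderson} B.~D.~O. Anderson, \emph{Second-order convergent algorithms for the steady-state Riccati equation}, Internat. J. Control, 28 (1978), pp.~295--306.

\bibitem{radi} P.~Benner, Z.~Bujanovi\'c, P.~K\"urschner and J.~Saak, \emph{RADI: a low-rank ADI-type algorithm for large scale algebraic Riccati equations}, Numer. Math., 138 (2018), pp.~301--330.

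\bibitem{bgm} D.~A. Bini, L.~Gemignani and B.~Meini, \emph{Computations with infinite Toeplitz matrices and polynomials}, Linear Algebra Appl., 343--344 (2002), pp.~21--61.

\bibitem{bmp} D.~A. Bini, B.~Meini and F.~Poloni, \emph{Fast solution of a certain Riccati equation through Cauchy-like matrices}, Electron. Trans. Numer. Anal., 33 (2008--2009), pp.~84--104.

\bibitem{bcs} P.~B\"urgisser, M.~Clausen and M.~A. Shokrollahi, \emph{Algebraic Complexity Theory}, Springer, 1997.

\bibitem{cfl} E.~K.-W. Chu, H.-Y. Fan and W.-W. Lin, \emph{A structure-preserving doubling algorithm for continuous-time algebraic Riccati equations}, Linear Algebra Appl., 396 (2005), pp.~55--80.

\bibitem{coppersmith} D.~Coppersmith, \emph{Solving homogeneous linear equations over $GF(2)$ via block Wiedemann algorithm}, Math. Comp., 62 (1994), pp.~333--350.

\bibitem{fiduccia} C.~M. Fiduccia, \emph{An efficient formula for linear recurrences}, SIAM J. Comput., 14 (1985), pp.~106--112.

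\bibitem{gg} J.~von zur Gathen and J.~Gerhard, \emph{Modern Computer Algebra}, 3rd ed., Cambridge University Press, 2013.

\bibitem{giesbrecht} M.~Giesbrecht, \emph{Nearly optimal algorithms for canonical matrix forms}, SIAM J. Comput., 24 (1995), pp.~948--969.

\bibitem{gcll} Z.-C. Guo, E.~K.-W. Chu, X.~Liang and W.-W. Lin, \emph{A decoupled form of the structure-preserving doubling algorithm with low-rank structures}, arXiv:2005.08288, 2020.

\bibitem{gcll2} Z.-C. Guo, E.~K.-W. Chu, X.~Liang and W.-W. Lin, \emph{Decoupled structure-preserving doubling algorithm with truncation for large-scale algebraic Riccati equations}, arXiv:2011.01494, 2020.

\bibitem{gl1} Z.-C. Guo and X.~Liang, \emph{The intrinsic Toeplitz structure and its applications in algebraic Riccati equations}, arXiv:2111.13003, 2021.

\bibitem{gl2} Z.-C. Guo and X.~Liang, \emph{Flexible fixed-point iteration and its applications for nonsymmetric algebraic Riccati equations}, arXiv:2509.25942, 2025.

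\bibitem{kaltofen} E.~Kaltofen, \emph{Asymptotically fast solution of Toeplitz-like singular linear systems}, in Proc. ISSAC '94, ACM, 1994, pp.~297--304.

\bibitem{kv} E.~Kaltofen and G.~Villard, \emph{On the complexity of computing determinants}, Comput. Complexity, 13 (2004), pp.~91--130.

\bibitem{lin} W.-W. Lin, \emph{A new method for computing the closed-loop eigenvalues of a discrete-time algebraic Riccati equation}, Linear Algebra Appl., 96 (1987), pp.~157--180.

\bibitem{linxu} W.-W. Lin and S.-F. Xu, \emph{Convergence analysis of structure-preserving doubling algorithms for Riccati-type matrix equations}, SIAM J. Matrix Anal. Appl., 28 (2006), pp.~26--39.

\bibitem{msk} M.~Morf, G.~S. Sidhu and T.~Kailath, \emph{Some new algorithms for recursive estimation in constant, linear, discrete-time systems}, IEEE Trans. Automat. Control, 19 (1974), pp.~315--323.

\bibitem{pan} V.~Y. Pan, \emph{Structured Matrices and Polynomials: Unified Superfast Algorithms}, Birkh\"auser, 2001.

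\bibitem{poloni} F.~Poloni, \emph{Iterative and doubling algorithms for Riccati-type matrix equations: a comparative introduction}, arXiv:2005.08903, 2020.

\bibitem{rosenbrock} H.~H. Rosenbrock, \emph{State-Space and Multivariable Theory}, Nelson, 1970.

\bibitem{strassen} V.~Strassen, \emph{Die Berechnungskomplexit\"at von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten}, Numer. Math., 20 (1973), pp.~238--251.

\bibitem{vanloan} C.~F. Van Loan, \emph{A symplectic method for approximating all the eigenvalues of a Hamiltonian matrix}, Linear Algebra Appl., 61 (1984), pp.~233--251.

\bibitem{yd} B.~Yu and N.~Dong, \emph{Large-scale algebraic Riccati equations with high-rank nonlinear terms and constant terms}, arXiv:2107.11708, 2021.

\end{thebibliography}
}

\end{document}
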